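\documentclass[aip,cha,preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\aav}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Just below the critical connectivity: dense Kuramoto networks with linearly many stable states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical Kuramoto oscillators have no stable state other than sync once each is coupled to a fraction $\mu_0=0.6929077\ldots$ of the others. O'Keeffe's split states show that a further stable state can appear at any smaller connectivity. How many can appear? For every $\mu<\mu_0$ and all large $n$, we construct a network of $n$ oscillators with connectivity above $\mu$ and at least $bn$ nonsynchronous stable states, where $b=b(\mu)>0$. The states are nondegenerate, any two differ by at least one radian in some oscillator, and they are separated by energy barriers of height at least $b\sqrt n$. Linear growth is optimal near the threshold: at connectivity at least $0.6929077063695863$, a number slightly below $\mu_0$, every network has only $O(n)$ stable states that can be told apart at a fixed angular resolution. This upper bound uses a computer-assisted localization result of O'Keeffe. The construction adds weakly held oscillators that flatten the energy along a surface and, because they are discrete, leave a lattice of wells on it.
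\end{abstract}

\maketitle

\begin{quotation}
\noindent\textbf{The density of links that forces identical Kuramoto oscillators to synchronize is now known exactly. The networks that resist sync just below this density do so by a very thin margin, which suggests that they have little room for other stable patterns. We show that they can have a great deal of room. At any fixed density below the threshold, the number of stable patterns can grow in proportion to the number of oscillators. Very close to the threshold, and at any fixed resolution, it can grow no faster.}
\end{quotation}

\section{Introduction}

A ring of identical oscillators has many stable states, one for each admissible winding number, and their number is proportional to the size of the ring~\cite{WSG}. Multistability has also been studied on other sparse networks, such as planar ones~\cite{DCJ}. At the opposite extreme, a sufficiently dense network has only one stable state~\cite{Taylor}. This paper concerns the number of stable states just before that uniqueness sets in.

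On a simple graph with adjacency matrix $A$, the homogeneous Kuramoto model
\begin{equation}
\dot\theta_j=\sum_{k=1}^nA_{jk}\sin(\theta_k-\theta_j)
\end{equation}
descends the energy $V(\theta)=\sum_{j<k}A_{jk}[1-\cos(\theta_j-\theta_k)]$. A \emph{stable state} is a local minimum of $V$. It is \emph{nondegenerate} if its Hessian is positive definite apart from global rotation; it is then a strict minimum and exponentially attracting, up to rotation. A graph of minimum degree $\delta$ has \emph{connectivity} $\delta/(n-1)$.

Whether a nonsynchronous stable state can exist at a given connectivity is now settled. Earlier constructions~\cite{WSG,CM,TSS} led to Canale's $11/16$~\cite{Canale}. O'Keeffe~\cite{OK} then found graphs of arbitrarily large order with such a state and connectivity arbitrarily close to
\[
\mu_0=\frac{4+2q_*}{7+q_*}=0.692907706369586363\ldots,
\]
where $q_*$ is the root in $(0,1)$ of $9q^8+72q^7+288q^6+448q^5+470q^4+88q^3-208q^2-128q-15$. From the other side, a sequence of upper bounds~\cite{Taylor,LXB,KST,LZ,OK717} ended with independent proofs by O'Keeffe~\cite{OKexact} and Huang~\cite{Huang} that sync is the only stable state at connectivity $\mu_0$ or more.

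So the constant in the main theorem of Ref.~\onlinecite{OK} cannot be raised. We strengthen its conclusion instead, from one state to linearly many. To compare states we use the distance
\[
\operatorname{dist}(\theta,\theta')=\min_{\omega}\max_j|\theta_j-\theta_j'-\omega|,
\]
with differences measured on the circle. Let $\mathcal N_\gamma(n,\mu)$ be the largest number of stable states at mutual distance at least $\gamma$ on a graph of order $n$ and connectivity at least $\mu$.

\begin{theorem}[Main result]\label{thm:main}
Let $\mu_1=0.6929077063695863<\mu_0$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $b>0$ such that, for every sufficiently large $n$, some simple graph of order $n$ and connectivity greater than $\mu_0-\epsilon$ has at least $bn$ nondegenerate nonsynchronous stable states at mutual distance at least $1$. Along any path from one of these states to another, or to sync, the energy rises at least $b\sqrt n$ above its initial value.
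\item[(b)] For every $\gamma>0$ there is $C_\gamma$ such that $\mathcal N_\gamma(n,\mu_1)\le C_\gamma n$ for all $n\ge2$.
\end{enumerate}
\end{theorem}

Combined with Refs.~\onlinecite{OKexact,Huang}, this gives, for fixed $0<\gamma\le1$ and fixed $\mu$,
\begin{equation}
\mathcal N_\gamma(n,\mu)=
\begin{cases}
\Theta(n),&\mu_1\le\mu<\mu_0,\\
1,&\mu_0\le\mu\le1.
\end{cases}
\end{equation}
The window $[\mu_1,\mu_0)$ is very narrow, because it is inherited from the certificates of Ref.~\onlinecite{OKexact}. It suffices to show that the order of the count in part (a) is optimal for all small $\epsilon$.

Part (a) comes from a general principle, proved without computer assistance.

\begin{theorem}[Amplification]\label{thm:amp}
Let $G_0$ be a graph with $N$ vertices and minimum degree greater than $\mu N$ that has a nondegenerate nonsynchronous stable state. Then the conclusion of Theorem~\ref{thm:main}(a) holds with connectivity greater than $\mu$.
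\end{theorem}

Such a graph exists for every $\mu<\mu_0$ by Theorem~1 of Ref.~\onlinecite{OK}. Nondegeneracy is established in the proof of the blow-up lemma there, and again in Sec.~3 of Ref.~\onlinecite{Huang}. Thus Theorem~\ref{thm:amp} implies part (a).

The idea is to add \emph{probes}: oscillators with many neighbors whose pulls almost cancel. Each probe contributes to the energy a downward cone in two collective coordinates. A suitable continuous distribution of cones cancels the stiffness of the original state exactly. Real probes are discrete, and if the tips of their cones form a lattice, a well is left in every lattice cell. Related landscapes, made of point masses and a quadratic potential, are studied in Ref.~\onlinecite{ACLPR}.

\section{From one stable state to a field of cones}\label{sec:cones}

We write $z_j=e^{i\theta_j}$ and identify $\mathbb C$ with $\R^2$, with inner product $z\cdot z'$. The \emph{field} at vertex $j$ is $h_j=\sum_kA_{jk}z_k$. At an equilibrium $h_j=c_jz_j$, where $c_j$ is the $j$th diagonal entry of the Hessian. Throughout Secs.~\ref{sec:cones}--\ref{sec:proof} we fix $G_0$ as in Theorem~\ref{thm:amp}, with its state $z^*$. Nondegeneracy implies that $G_0$ is connected and that every $c_v$ is positive.

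\paragraph*{A neutral neighborhood.} A probe needs high degree and almost no field. An average of existing neighborhoods provides both.

\begin{lemma}\label{lem:neutral}
There are $t_v\in(0,1)$ with $\sum_vt_vz_v^*=0$ and $\sum_vt_v>\mu N$.
\end{lemma}

\begin{proof}
Suppose that, after a rotation, all $\operatorname{Im}z_v^*\ge0$. Since $c_vz_v^*=\sum_uA_{vu}z_u^*$ and $G_0$ is connected, the imaginary parts are all zero or all positive. In the first case both phases $0$ and $\pi$ occur, and the Hessian is negative on the indicator of either set. In the second, a vertex of largest phase is balanced only if its neighbors share its phase, which forces sync. Both are impossible.

Hence $0$ is interior to the convex hull of the vectors $c_uz_u^*$, and $\sum_u\omega_uc_uz_u^*=0$ for some $\omega_u>0$ with sum one. Put $t=A\omega$. Then $\sum t_vz_v^*=0$, and $\sum t_v$ is an average of degrees. Also $0<t_v<1$, since $v$ has a neighbor and $A_{vv}=0$.
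\end{proof}

Number the vertices so that $z_1^*,z_2^*$ are linearly independent. By moving the other weights slightly and adjusting $t_1,t_2$, we may assume that the $t_v$ with $v\ge3$ are rational, with common denominator $D$.

\paragraph*{The bulk.} Let $p$ be a large prime and $m=Dp^2$. Replace each vertex of $G_0$ by $m$ mutually unlinked copies, and each edge by a complete bipartite graph. This is a variant of the twinning of Refs.~\onlinecite{CM,TSS}. The copies of vertices $1$ and $2$ form classes $1$ and $2$, the \emph{rulers}. For $v\ge3$, divide the copies into a \emph{base class} of size $t_vm$ and a second class containing the rest. Class $a$ has size $x_am$.

If each class has a single phase $\varphi_a$, the bulk energy is $m^2V_0(\varphi)$, with $V_0$ independent of $m$. The phases $\varphi^*$ inherited from $z^*$ form a nondegenerate minimum of $V_0$. Indeed, its Hessian is that of $G_0$ on the mean displacements, plus $c_v$ times the variance of the displacement among the copies of each $v$. We remove global rotation by fixing $\varphi_1=\varphi_1^*$, and write $z_a=e^{i\varphi_a}$.

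\paragraph*{The probes.} Let $B$ be an invertible integer $2\times2$ matrix, chosen in Sec.~\ref{sec:lattice}, and let $\tau>0$ be small. A probe has a label $\alpha\in B\Z^2\cap[0,p)^2$. It is linked to every base class and to a fraction $\alpha_s/p$ of ruler $s$, for $s=1,2$, and to nothing else. Its \emph{site} is
\[
y=\tau^{-1}B^{-1}\bigl(\alpha/p-(t_1,t_2)\bigr).
\]
Put
\begin{equation}
\ell=\frac1{\tau p},\qquad \kappa=\tau m,\qquad \lambda=\kappa\ell^2=\frac D\tau .
\end{equation}
The sites lie in a translate $\Gamma$ of $\ell\Z^2$. For small $\tau$, every point of $\Gamma$ in a fixed bounded region is an admissible site.

Let $e_s=B_{1s}z_1+B_{2s}z_2$, and define $X\in\R^2$ by
\begin{equation}
\sum_{a\ \mathrm{base}}x_az_a+t_1z_1+t_2z_2=-\tau(X_1e_1+X_2e_2).\label{eq:X}
\end{equation}
The field at a probe with site $y$ is then exactly
\begin{equation}
h=\kappa\bigl[(y_1-X_1)e_1+(y_2-X_2)e_2\bigr].\label{eq:field}
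\end{equation}
Its length is $\kappa K_\beta(X-y)$, where $K_\beta(v)=|v_1e_1+v_2e_2|$ depends on the phases only through $\beta=\cos(\varphi_1-\varphi_2)$. We write $\beta_*$ and $K_*$ for the values at $\varphi^*$.

\paragraph*{The reduced energy.} The left side of Eq.~\eqref{eq:X} vanishes at $\varphi^*$. Its differential there is onto and annihilates global rotation. So $\tau X$ extends to analytic local coordinates $(\tau X,\tau Y)$ on the class phases, and these coordinates do not depend on $\tau$. By completing squares we choose $Y$ so that
\[
\Phi_\tau(X,Y):=\tau^{-2}\bigl[V_0(\varphi)-V_0(\varphi^*)\bigr]=\tfrac12X^{\mathsf T}\Lambda X+\tfrac12|Y|^2+O(\tau),
\]
with $\Lambda$ positive definite.

A probe minimizes its energy by pointing along its field, and then contributes $-|h|$ plus a constant. For a measure $\sigma$ define
\begin{equation}
E_\sigma(X,Y)=\Phi_\tau(X,Y)-\int K_{\beta(\tau X,\tau Y)}(X-y)\,\sigma(dy).
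\end{equation}
With aligned probes at sites $y_j$, the total energy is $\kappa^2E_{\sigma_n}$ plus a constant, where $\sigma_n=\kappa^{-1}\sum_j\delta_{y_j}$.

\section{The probe networks}\label{sec:networks}

We choose $\tau$ small first and then let $n\to\infty$. In this section and the next, the constants $C,r,\epsilon_1,\epsilon_2,\epsilon_3$ are independent of both $\tau$ and $n$. The symbols $O$, $o$ and $\asymp$ refer to $n\to\infty$ at fixed $\tau$. The two analytic lemmas below are proved in Appendix~\ref{app:analytic}.

\subsection{Why a lattice makes wells}\label{sec:lattice}

Let $x_0=(\frac12,\frac12)$ be the center of a unit cell.

\begin{lemma}[Lattice sums]\label{lem:lattice}
Let $F$ be smooth on $\R^2\setminus\{0\}$ and positively homogeneous of degree $k\in\{-1,0,1\}$. For $|x-x_0|\le\frac14$ there is a number $Z_F(x)$, linear in $F$ and jointly continuous in $x$ and $F|_{S^1}\in C^4$, such that for $X\in\Gamma+\ell x$ and compactly supported $\rho\in C^4$,
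\begin{equation}
\int F(X-y)\rho(y)\,dy-\ell^2\sum_{y\in\Gamma}F(X-y)\rho(y)=\ell^{k+2}\bigl[\rho(X)Z_F(x)+o(1)\bigr]\label{eq:lattice}
\end{equation}
as $\ell\to0$. This is uniform when $X$, the support of $\rho$ and the two $C^4$ norms are bounded. Moreover $Z_F(x_0)=0$ for odd $F$, and the matrix $Z_{\nabla^2|\cdot|}(x_0)$ is positive definite.
\end{lemma}

Choose $B$ so that, at $\varphi^*$, the vectors $e_1,e_2$ are the integer combinations of $z_1^*,z_2^*$ nearest to $R$ and $iR$, for a large number $R$. Then $K_*/R$ is smoothly close to the Euclidean norm on $S^1$. By Lemma~\ref{lem:lattice} there is $r\in(0,\frac14)$ such that
\begin{equation}
Z_{\nabla^2K_\beta}(x)\ \text{is uniformly positive definite for }|x-x_0|\le r,\ |\beta-\beta_*|\le r.\label{eq:Zpos}
\end{equation}

\subsection{Flattening the energy}

The curvature supplied by the lattice is only of order $\ell$, so the smooth part of the energy must be removed exactly. Let $\mathbb D$ be the unit disc.

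\begin{lemma}[Flattening]\label{lem:flat}
There are a disc $\mathbb D'\supset2\mathbb D$, a closed axis-parallel square $\mathcal Q$ and an ellipse $\mathcal E$, each inside the interior of the next; an integrable density $\rho_0$ on $\mathcal E$, smooth and positive in its interior; and a smooth cutoff $0\le\chi\le1$, equal to $1$ on $\mathbb D'$ and supported inside $\mathcal Q$, with the following property.

Let $\tau$ be small, and let $\sigma_{\rm far}$ be a positive measure on $\mathcal E\setminus\mathbb D'$ that is weakly close enough to $(1-\chi)\rho_0\,dy$. Then there are a function $\psi$ supported in $\overline{\mathbb D'}$ and a map $Y_0$ on $\mathbb D$, both of $C^4$ norm at most $1$, with $\int\psi=0$ and $|\psi|\le\frac12\min_{\mathcal Q}\rho_0$, such that
\[
\sigma=\sigma_{\rm far}+(\chi\rho_0+\psi)\,dy
\quad\text{satisfies}\quad
\nabla E_\sigma(X,Y_0(X))=0\ \ \text{for all }X\in\mathbb D .
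\]
In a fixed neighborhood of this surface over $\mathbb D$, the function $E_\sigma$ is uniformly bounded in $C^4$ and $\nabla_Y^2E_\sigma\succeq\frac12I$.
\end{lemma}

\subsection{Placing whole numbers of probes}

Given $n$, use the prime number theorem to choose $p$ with $(N+\tau\int\rho_0)m\sim n$. Put
\[
k_{\rm out}=n-Nm-\Bigl\lceil\lambda\sum_{y\in\Gamma\cap\mathcal Q}\rho_0(y)\Bigr\rceil-3 .
\]
Then $k_{\rm out}/\kappa\to\int_{\mathcal E\setminus\mathcal Q}\rho_0$. Place $k_{\rm out}$ probes on sites of $\mathcal E\setminus\mathcal Q$ in any way such that their counting measure, divided by $\kappa$, tends weakly to $\rho_0\,dy$ on that set. Let $\sigma_{\rm far}$ be this normalized measure plus $\ell^2\sum_{y\in\Gamma\cap\mathcal Q}(1-\chi)\rho_0(y)\delta_y$. For large $n$, Lemma~\ref{lem:flat} supplies $\psi$, $Y_0$ and $\sigma$.

We would like to put $w_y=\lambda(\rho_0+\psi)(y)$ probes on each site of $\mathcal Q$. We round these numbers as in sigma--delta quantization~\cite{DD}. On the rectangular array $\Gamma\cap\mathcal Q$, let $\Delta_1,\Delta_2$ be backward differences, with zero values before the first row and column. Solve $w=\Delta_1^2\Delta_2^2S$, round the entries of $S$ to the nearest integers, and apply $\Delta_1^2\Delta_2^2$ again. This gives integers
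\[
W=w+\Delta_1^2\Delta_2^2\varepsilon,\qquad|\varepsilon_y|\le\tfrac12 .
\]
Since $|W_y-w_y|\le8$, all $W_y$ are positive for small $\tau$. Put $W_y$ probes at $y$.

Telescoping gives $|\sum(W_y-w_y)|\le2$. Also $\lambda\sum\psi(y)=o(1)$, by $\int\psi=0$ and Eq.~\eqref{eq:poisson} below. The number of vertices therefore falls short of $n$ by between $0$ and $7$. Add the missing probes at a corner of the array, and include them in $W$.

Let $F$ be as in Lemma~\ref{lem:lattice}, and let $X\in\mathbb D$ be at distance at least $\ell/4$ from $\Gamma$. Then
\begin{equation}
\Bigl|\sum_y(W_y-w_y)F(X-y)\Bigr|\le C(1+\ell^k).\label{eq:round}
\end{equation}
To see this, sum by parts. An interior term is at most $C\ell^4|X-y|^{k-4}$, and these terms sum to at most $C\ell^k$. Each of the at most $C/\ell$ edge terms retains a second difference and is at most $C\ell^2$. The corner terms and the added probes contribute at most $C$.

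Every vertex has degree at least $(\min\{\delta(G_0),\sum t_v\}-C\tau)m$, while $n\le(N+C\tau)m$. So the connectivity exceeds $\mu$ when $\tau$ is small.

\subsection{Wiring the rulers}

Different vertices of a ruler see different probes, so the rulers will not stay exactly in phase. The following wiring keeps this effect small.

Identify ruler $s$ with $\{1,\dots,D\}\times\mathbb F_p^2$. For each slope $\alpha\in\{0,\dots,p-1\}$, the $p$ parallel lines of that slope divide the ruler into $p$ equal blocks. The probes with $\alpha_s=\alpha$ form a \emph{row}. Their sites lie on a straight line in $\R^2$, and we order them along it. In this order, link each probe to the next $\alpha$ blocks of slope $\alpha$, going round the $p$ blocks cyclically.

For a vector $\xi$ on the bulk, let $J_j^s\xi$ be the sum of $\xi$ over the neighbors of probe $j$ in ruler $s$. We write $\|\xi\|$ for the Euclidean norm.

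\begin{lemma}[Wiring]\label{lem:wire}
Suppose $\xi$ sums to zero on ruler $s$. There are $a_\alpha\ge0$ with $\sum_\alpha a_\alpha^2\le m\|\xi\|^2$ such that, within row $\alpha$, we have $|J_j^s\xi|\le a_\alpha$ and, for any numbers $F_j$,
\[
\Bigl|\sum_jF_jJ_j^s\xi\Bigr|\le a_\alpha\Bigl(\max_j|F_j|+\sum_j|F_{j+1}-F_j|\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi^{(\alpha)}$ be the orthogonal projection of $\xi$ onto the functions on the ruler that are constant on blocks of slope $\alpha$. These projections have mean zero, and lines of different slopes meet exactly once, so they are mutually orthogonal. Put $a_\alpha=\sqrt m\,\|\xi^{(\alpha)}\|$. The sum of $\xi$ over any union of blocks of slope $\alpha$ is at most $a_\alpha$ in modulus. Each $J_j^s\xi$ is such a sum. So is each partial sum along the row, because complete rounds contribute zero. Summation by parts finishes the proof.
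\end{proof}

\section{Proof of the main result: linearly many states}\label{sec:proof}

We first find wells among the states that are constant on classes, and then release the individual oscillators. From now on $Y$ stands for $Y-Y_0(X)$, so that the flat surface is $Y=0$. Let $X_w\in\frac12\mathbb D$ be the center of a cell of $\Gamma$. All estimates are uniform in $X_w$.

\subsection{A well in every cell}

\begin{lemma}\label{lem:well}
For small $\tau$ and large $n$, we have $|\nabla E_{\sigma_n}(X_w,0)|\le C/\kappa$. For $|X-X_w|\le r\ell$ and $|Y|\le\ell^{3/2}$, the Hessian of $E_{\sigma_n}$ in the direction $(\dot X,\dot Y)$ is at least $\epsilon_1(\ell|\dot X|^2+|\dot Y|^2)$, with $\epsilon_1>0$.
\end{lemma}

\begin{proof}
We have $E_{\sigma_n}=E_\sigma+U(X,\beta)$, where $U(X,\beta)=\int K_\beta(X-y)\,(\sigma-\sigma_n)(dy)$. With $\rho=\chi\rho_0+\psi$,
\[
\sigma-\sigma_n=\rho\,dy-\ell^2\sum_y\rho(y)\delta_y-\frac1\kappa\sum_y(W_y-w_y)\delta_y .
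\]
Apply Eqs.~\eqref{eq:lattice} and \eqref{eq:round} to the derivatives of $K_\beta$, and recall that $1/\kappa=\ell^2/\lambda$. This gives
\[
|\partial_\beta U|+|\partial_\beta^2U|\le C/\kappa,\qquad \nabla_X\partial_\beta U=O(\ell^2),\qquad
\bigl\|\ell^{-1}\nabla_X^2U-\rho(X)Z_{\nabla^2K_\beta}\bigr\|\le C/\lambda .
\]
Since $\nabla K_\beta$ is odd, we also have $|\nabla_XU|\le C/\kappa$ at $X_w$. The density $\rho$ is bounded below on $\mathbb D$, and $\lambda=D/\tau$ is large. So Eq.~\eqref{eq:Zpos} makes $\ell^{-1}\nabla_X^2U$ uniformly positive definite.

Finally, $\nabla E_\sigma=0$ on $Y=0$. Hence the $XX$ and $XY$ blocks of its Hessian are $O(|Y|)=O(\ell^{3/2})$, while its $YY$ block is at least $\frac12I$. The derivatives of $\beta$ are bounded, and the chain rule gives both claims.
\end{proof}

\subsection{From wells to stable states}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
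Write the phase of bulk vertex $k$ in class $a$ as $\varphi_a+\xi_k$, where $\xi$ sums to zero on each class, and put $\phi=(X,Y)$. Minimizing $V$ over the phases of the probes leaves
\[
\mathcal W(\phi,\xi)=V_{\rm bulk}-\sum_{j\ \rm probe}|h_j|+\text{const},\qquad \mathcal W(\phi,0)=\kappa^2E_{\sigma_n}(\phi)+\text{const}.
\]
The probe block of the Hessian of $V$ is $\operatorname{diag}(|h_j|)$. So a nondegenerate minimum of $\mathcal W$ at which no $h_j$ vanishes gives a nondegenerate stable state.

We use the norm
\[
\|(\dot X,\dot Y,\dot\xi)\|_*^2=\kappa^2\bigl(\ell|\dot X|^2+|\dot Y|^2\bigr)+m\|\dot\xi\|^2 .
\]
Let $\mathcal B_w$ be the ball about $(X_w,0,0)$ whose radius $\varrho$ is given by $\varrho^2=r^2\kappa^2\ell^3=r^2D^2p/\tau$. On this ball Lemma~\ref{lem:well} applies and $\|\xi\|=O(p^{-1/2})$. We show that $\mathcal W$ is uniformly convex on $\mathcal B_w$ and has a small gradient at its center.

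\emph{Sizes.} Put $R_j=\kappa|X_w-y_j|$, so that $1/R_j=O(1/p)$ and $R_j=O(p^2)$. Each site of $\mathcal Q$ carries $O(1)$ probes. The other probes have $R_j\asymp p^2$, and any one line contains $o(p^2)$ of them, uniformly, since their limiting measure has a density. Therefore
\begin{equation}
\sum_j\frac1{R_j}=O(1),\qquad\sum_j\frac1{R_j^2}=O\Bigl(\frac{\log p}{p^2}\Bigr),\qquad\max_{\rm rows}\sum_{j\in\rm row}\frac1{R_j}=o(1).\label{eq:sums}
\end{equation}
The field at probe $j$ is
\begin{equation}
h_j(\phi,\xi)=h_j(\phi,0)+\sum_{s=1,2}iz_sJ_j^s\xi+\sum_{k\sim j}z_{a(k)}\bigl(e^{i\xi_k}-1-i\xi_k\bigr).\label{eq:hxi}
\end{equation}
The last two terms and their $\phi$-derivatives are $O(p^{1/2})$. Hence $|h_j|\asymp R_j$ on $\mathcal B_w$.

\emph{The force on $\xi$.} At $\xi=0$ the bulk exerts no force on $\xi$. With $u_j=h_j/|h_j|$,
\[
\partial_\xi\mathcal W(\phi,0)[\dot\xi]=-\sum_{s=1,2}\sum_j(u_j\cdot iz_s)\,J_j^s\dot\xi .
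\]
By Eq.~\eqref{eq:field}, along a row the coefficient $u_j\cdot iz_s$ is an affine function of position divided by the square root of a quadratic. Its $\phi$-derivatives are cubics divided by the $3/2$ power of that quadratic. All these sequences have a bounded number of monotone runs, so their variations are bounded by a constant times their maxima.

The coefficient is at most $1$, and there are at most $p$ rows. Its $\phi$-derivatives are at most $C/\max\{\ell,d_\alpha\}$, where $d_\alpha$ is the distance from $X$ to the line of row $\alpha$. These lines are spaced $\asymp\ell$ apart. Lemma~\ref{lem:wire} and the Cauchy--Schwarz inequality give
\begin{equation}
\|\partial_\xi\mathcal W(\phi,0)\|\le C\sqrt{mp},\qquad\|\partial_\phi\partial_\xi\mathcal W(\phi,0)\|=O(\sqrt m/\ell)=O(p^2).\label{eq:force}
\end{equation}
Together with Lemma~\ref{lem:well}, this shows that the gradient of $\mathcal W$ at the center of $\mathcal B_w$ has dual norm at most $C(\ell^{-1}+p)^{1/2}\le C\sqrt p$.

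\emph{The bulk Hessian.} Up to a constant, $V_{\rm bulk}$ is minus the sum of $T_a\cdot T_b$ over linked pairs of classes, where
\[
T_a=z_a\Bigl[x_am+\sum_{k\in a}(e^{i\xi_k}-1-i\xi_k)\Bigr].
\]
So its $\phi\phi$ block differs by $O(p)$ from its value at $\xi=0$, and its $\phi\xi$ block is $O(p^{3/2})$. Its $\xi\xi$ block is at least $(\min_vc_v-C\tau-o(1))m$.

\emph{The probe Hessian.} For any two derivatives $\partial,\partial'$,
\begin{equation}
\partial\partial'|h_j|=u_j\cdot\partial\partial'h_j+\frac{(iu_j\cdot\partial h_j)(iu_j\cdot\partial'h_j)}{|h_j|}.\label{eq:second}
\end{equation}
By Eq.~\eqref{eq:hxi}, $\partial_\phi h_j$ and $\partial_\phi^2h_j$ are $O(p^2)$, and they change by $O(p^{1/2})$ when $\xi$ is replaced by $0$. Likewise $\partial_\xi h_j$ and $\partial_\phi\partial_\xi h_j$ are $O(p)$ and change by $O(p^{-1/2})$. The relative changes of $u_j$ and $|h_j|$ are $O(p^{1/2}/R_j)$.

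So the $\phi\phi$ and $\phi\xi$ blocks of Eq.~\eqref{eq:second} differ from their values at $\xi=0$ by $O(p^{9/2}/R_j^2)$ and $O(p^{7/2}/R_j^2)$. By Eq.~\eqref{eq:sums}, the totals are $O(p^{5/2}\log p)$ and $O(p^{3/2}\log p)$.

In a unit direction $\dot\xi$, the $\xi\xi$ block of Eq.~\eqref{eq:second} is at most
\[
1+O(1/R_j)\Bigl[\sum_s(J_j^s\dot\xi)^2+p^{-1}\Bigr].
\]
There are at most $C\tau m$ probes. By Lemma~\ref{lem:wire} and Eq.~\eqref{eq:sums}, the total is at most $C\tau m+o(m)$.

\emph{The minimum.} Combining these bounds with Lemma~\ref{lem:well} and Eq.~\eqref{eq:force}, for small $\tau$ the Hessian of $\mathcal W$ on $\mathcal B_w$ is at least
\[
\epsilon_1\kappa^2\bigl(\ell|\dot X|^2+|\dot Y|^2\bigr)+\epsilon_2m\|\dot\xi\|^2-O(p^{5/2}\log p)|\dot\phi|^2-O(p^2)|\dot\phi|\,\|\dot\xi\|,
\]
with $\epsilon_2>0$. Since $\kappa^2\ell\asymp p^3$ and $m\asymp p^2$, this is at least $\epsilon_3\|\cdot\|_*^2$ for large $n$, with $\epsilon_3>0$.

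On the boundary of $\mathcal B_w$, therefore, $\mathcal W$ exceeds its central value by at least $\frac12\epsilon_3\varrho^2-C\sqrt p\,\varrho$. As $\varrho=rD\sqrt{p/\tau}$, this is at least $\frac14\epsilon_3\varrho^2$ for small $\tau$. So $\mathcal W$ has a nondegenerate minimum inside $\mathcal B_w$. The resulting stable state is not sync, because its bulk phases are within $C\tau+o(1)$ of $\varphi^*$. Since $V\ge\mathcal W$, any path from it whose bulk phases leave $\mathcal B_w$ rises by at least $\frac14\epsilon_3\varrho^2\asymp\sqrt n$.

\emph{Counting.} Keep the cell centers in $\frac12\mathbb D$ that lie in one translate of $k\ell\Z^2$, for a large constant integer $k$. There are $\asymp\ell^{-2}\asymp n$ of them, and their balls are disjoint. Given two, take a probe whose site is within $\ell$ of their midpoint. By Eqs.~\eqref{eq:field} and \eqref{eq:hxi}, its fields in the two states are nearly opposite, so its phases differ by at least $3$ when $k$ is large and $\tau$ is small. The phases in ruler $1$ differ by $o(1)$. The two states are thus at distance at least $\frac32-o(1)>1$.
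\end{proof}

\section{Why the count is at most linear}\label{sec:upper}

We now prove Theorem~\ref{thm:main}(b). The proof shows that near $\mu_0$ every network resembles a probe network. Its stable states are located by a point of a plane, and the strength of each field is comparable to the distance from that point to a fixed site. The notation of Secs.~\ref{sec:cones}--\ref{sec:proof} is no longer in force.

\subsection{Two coordinates determine a state}

We use one computer-assisted input.

\begin{proposition}[O'Keeffe~\cite{OKexact}]\label{prop:local}
Let $\theta$ be a nonsynchronous stable state on a graph of connectivity at least $\mu_1$. After a global rotation, one can write $\theta_j=g_j\pi/2+t_j$, with $g_j\in\Z_4$ and $|t_j|\le\pi/4$, so that
\[
\frac1n\sum_j\sin^2t_j\cos^2t_j\le0.0101^2,
\]
and three of the four groups $\{j:g_j=g\}$ have sizes between $0.2553n$ and $0.2676n$.
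\end{proposition}

This is not displayed as a theorem in Ref.~\onlinecite{OKexact}. It is the case analysis of Secs.~III and IV there with one certificate, M1, omitted. Every other certificate is verified at the degree floor $\mu_1$ (called $m$ there) or at a smaller one, and Lemma~2 there excludes the square states. What remains is the domain of M1: width at most $0.0101$, and three masses within $0.0061$ of $0.26141846\ldots$.

Fix a graph of connectivity at least $\mu_1$, and rotate each nonsynchronous stable state as in the proposition. Let $\av{\cdot}$ denote the average over vertices, and $\|\cdot\|_1,\|\cdot\|_2$ the corresponding norms. Put $P_{jk}=A_{jk}+\delta_{jk}$ and $(Pf)_j=\frac1n\sum_kP_{jk}f_k$. A stable state satisfies $(Pz)_j=c_jz_j$ with $c_j\ge1/n$. From here on, $C$ and the constants in $O$ and $\asymp$ are absolute.

\begin{lemma}[Comparison]\label{lem:compare}
Every nonsynchronous stable state has $\av{1/c}\le14$. For every small $\eta>0$, these states can be divided into families, whose number is bounded in terms of $\eta$ alone, with the following property. There are real $2\times2$ matrices $L_z=I+O(\eta)$ such that $\hat z_j=L_z^{-1}z_j$ and $X=\av{\hat z}$ satisfy
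\begin{equation}
\|\hat z-\hat z'\|_1\le C|X-X'|,\qquad|X-X'|\le C(c_j+c_j')\label{eq:compare}
\end{equation}
for any two states $z,z'$ in one family and every vertex $j$.
\end{lemma}

The proof is in Appendix~\ref{app:compare}. There and below we use a standard compactness fact. An operator of Hilbert--Schmidt norm at most $C$ has at most $C^2/\eta^2$ singular values above $\eta$. So it maps a ball of radius $C$ into a set that splits into boundedly many pieces of diameter $\eta$, whatever the dimension.

\subsection{Counting the states}

The geometric part of the count uses farthest-point ordering~\cite{Gonzalez} and is in the spirit of well-separated pair decompositions~\cite{CK}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\eta$ small in terms of $\gamma$. ``Boundedly many'' will mean bounded in terms of $\gamma$ and $\eta$. It suffices to count a set of states in one family at mutual distance at least $\gamma$. Such a set is finite.

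\emph{Sites.} Put $\hat h=P\hat z=c\hat z$. Then $|\hat h_j|\asymp c_j$ and $z_j=\hat h_j/|\hat h_j|+O(\eta)$, and Eq.~\eqref{eq:compare} gives $|\hat h_j-\hat h_j'|\le C|X-X'|$. For each $j$, take the state in our set with the smallest $|\hat h_j|$, and let $y_j=(X,|\hat h_j|)\in\R^3$ be evaluated at that state. Regard the $X$-plane as $\R^2\times\{0\}$. By Eq.~\eqref{eq:compare}, every state in the set satisfies
\begin{equation}
|\hat h_j|\asymp|X-y_j|\quad\text{for all }j.\label{eq:sites}
\end{equation}
Let $d=d(z)=\min_j|X-y_j|>0$. Two different states differ by at least $\gamma$ at some vertex, which forces $|X-X'|\ge\gamma d/C$. We obtain a packing bound: a ball of radius $R$ contains at most $C(1+R/(\gamma T))^2$ of the points $X$ with $d\ge T$.

Let $\mathcal C(z)=\{j:|X-y_j|\le d/\eta\}$. Call $z$ \emph{crowded} if the sites of $\mathcal C(z)$ have diameter greater than $\eta d$, and \emph{isolated} otherwise.

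\emph{Crowded states.} Order the sites so that each $y_k$ maximizes the distance $r_k$ to its predecessors. Given a crowded state, take the shortest initial segment that comes within $\eta d/3$ of every site. It contains two distinct sites within $2d/\eta$ of $X$. The later one, $y_k$, has $\eta d/3<r_k\le4d/\eta$. Hence $d\ge\eta r_k/4$ and $|X-y_k|\le6r_k/\eta^2$. By the packing bound, each of the $n$ indices $k$ serves boundedly many states.

\emph{Isolated states.} Here the sites of $\mathcal C(z)$ have diameter smaller than their distance to all other sites. Any two index sets with this property are nested or disjoint, so there are at most $2n$ of them. It remains to show that one set $\mathcal C$ serves boundedly many isolated states.

These states have $d\le|X-y_j|\le2d$ for $j\in\mathcal C$, so only boundedly many have $d$ in any one interval $[T,T/\eta]$. It therefore suffices to bound the length of a sequence $z^1,z^2,\dots$ of them with $d_{a+1}\ge d_a/\eta$. For $a\ge2$ put
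\[
w^a=(\hat z^a-\hat z^1)/d_a,\qquad f^a=Pw^a=(\hat h^a-\hat h^1)/d_a .
\]
Since $|X^a-X^1|\le4d_a$, we have $\|f^a\|_\infty\le\|w^a\|_1\le C$.

On $\mathcal C$, Eq.~\eqref{eq:sites} gives $|f_j^a|\asymp1$ and $z_j^a=f_j^a/|f_j^a|+O(\eta)$. Also $|\mathcal C|/n\le Cd_1\av{1/c^1}\le C\eta d_a$, so $\mathcal C$ contributes $O(\eta)$ to $\|w^a\|_1$.

Off $\mathcal C$, we have $|\hat h_k^a-\hat h_k^1|\le C\eta|\hat h_k^a|$, so $z_k^a=z_k^1+O(\eta)$. Write $L_a=L_{z^a}$ and $\Psi_a(v)=v/|L_av|$, so that $\hat z_k^a=\Psi_a(\hat h_k^a)$. Then
\[
d_aw_k^a=\bigl[\Psi_a(\hat h_k^a)-\Psi_a(\hat h_k^1)\bigr]+\bigl[|L_a\hat z_k^1|^{-1}-1\bigr]\hat z_k^1 .
\]
The first term is $d_a(\Pi_kf_k^a+O(\eta))/c_k^1$, where $\Pi_k$ projects orthogonally to $z_k^1$. The second is $(1+O(\eta))d_av_k^a$, where
\[
v_k^a=\frac{|L_1\hat z_k^1|^2-|L_a\hat z_k^1|^2}{2d_a}\,\hat z_k^1 .
\]
Set $\Pi_k=0$ and $v_k^a=0$ on $\mathcal C$. The numerator above is a quadratic form in $\hat z_k^1$, so all $v^a$ lie in one space of dimension at most $3$. The bounds on the other terms give $\|v^a\|_1\le C$. Applying $P$, we obtain, uniformly over vertices,
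\begin{equation}
f^a=\mathcal Kf^a+Pv^a+O(\eta),\qquad\mathcal Kf=P(\Pi f/c^1).\label{eq:fixed}
\end{equation}

Give vertex $k$ the weight $\nu_k=1/(nc_k^1)$, so that the total weight is at most $14$. The kernel of $\mathcal K$ with respect to $\nu$ is bounded by $1$. Hence $\mathcal K$ has bounded Hilbert--Schmidt norm on $L^2(\nu)$ and maps $L^2(\nu)$ boundedly into $L^\infty$.

If the sequence is long enough, two distinct indices $a,b\ge2$ satisfy $\|\mathcal K(f^a-f^b)\|_{L^2(\nu)}\le\eta$ and $\|v^a-v^b\|_1\le\eta$. Equation~\eqref{eq:fixed} gives $\|f^a-f^b\|_{L^2(\nu)}=O(\eta)$, and a second application gives $\|f^a-f^b\|_\infty=O(\eta)$. Then $z_j^a=z_j^b+O(\eta)$ both on and off $\mathcal C$. For small $\eta$ this contradicts the separation $\gamma$.
\end{proof}

\section{Discussion}

\paragraph*{An abrupt onset.} At connectivity $\mu_0$ every network has a single stable state. At any fixed smaller connectivity, large networks can have linearly many, as rings do. The mechanism differs from that of a ring. Our states are all close to one split state on the bulk, and they are told apart by the probes. The constant $b$ depends on $\epsilon$, and we have not optimized it.

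\paragraph*{What remains open.} Part (b) counts states at a fixed resolution. It does not bound the number of stable states that are arbitrarily close to one another. Its proof uses the connectivity only through Proposition~\ref{prop:local} and the floor $0.6929$, so extending that proposition down to this floor would widen the window accordingly. We do not know how far below $\mu_0$ the count stays linear.

\section*{Methods}

No new machine computation is used. Two results are imported: the existence of nondegenerate nonsynchronous stable states below $\mu_0$~\cite{OK,Huang}, for part (a), and Proposition~\ref{prop:local}, for part (b). We have not rerun the certificates behind them. Theorem~\ref{thm:amp} depends on neither.

\appendix

\section{Proofs of the lattice and flattening lemmas}\label{app:analytic}

\subsection{Lattice sums (Lemma~\ref{lem:lattice})}

\begin{proof}
For compactly supported $G\in C^4$, Poisson summation gives
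\begin{equation}
\Bigl|\int G-\ell^2\sum_\Gamma G\Bigr|\le C\ell^4\int|\nabla^4G|.\label{eq:poisson}
\end{equation}
Let $\chi_0$ be a smooth radial cutoff, equal to $1$ on the unit disc and supported in the disc of radius $2$. Split $F(X-y)\rho(y)$ into its product with $\chi_0((X-y)/(R\ell))$ and smooth dyadic pieces farther out. By Eq.~\eqref{eq:poisson}, a piece at distance $s$ contributes at most $C\ell^4s^{k-2}$. The outer pieces therefore contribute at most $C\ell^{k+2}R^{k-2}$ in total. The same estimate shows that
\[
Z_F(x)=\lim_{R\to\infty}\Bigl(\int dy-\sum_{y\in\Z^2}\Bigr)F(x-y)\,\chi_0\Bigl(\frac{x-y}R\Bigr)
\]
exists as a uniform limit, which gives the stated continuity. In the inner piece $\rho(y)=\rho(X)+O(R\ell)$. Letting $\ell\to0$ and then $R\to\infty$ proves Eq.~\eqref{eq:lattice}.

The lattice has the symmetries of a square about $x_0$. So $Z_F(x_0)=0$ for odd $F$. Since $\Delta|y|=1/|y|$, the same symmetry gives $Z_{\nabla^2|\cdot|}(x_0)=\frac12Z_{1/|\cdot|}(x_0)I$.

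Now insert $1/|y|=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s|y|^2}ds$. For $R\ge1$, the difference between the integral and the sum of the cut-off Gaussian is at most $C$ for $s\le1$, by Eq.~\eqref{eq:poisson}, and at most $C/s$ for $s\ge1$. Dominated convergence and Poisson summation give
\[
Z_{1/|\cdot|}(x_0)=\sqrt\pi\int_0^\infty s^{-3/2}\bigl(1-\vartheta(s)^2\bigr)ds,\qquad\vartheta(s)=\sum_{k\in\Z}(-1)^ke^{-\pi^2k^2/s}.
\]
Here $\vartheta<1$ by the alternating series bound, and $\vartheta>0$ because it equals $\sqrt{s/\pi}\sum_ke^{-s(k+1/2)^2}$. So the integral is positive.
\end{proof}

\subsection{Flattening (Lemma~\ref{lem:flat})}

\begin{proof}
In the first two steps we change variables linearly so that $K_*$ is the Euclidean norm.

\emph{The quadratic part.} Take for $\rho_0$ the classical charge density of a conducting elliptical plate, proportional to $(1-y_1^2/a_1^2-y_2^2/a_2^2)^{-1/2}$, with axes along those of $\Lambda$ and total mass $M$. Its projection on a unit vector $e$ is uniform on $[-a(e),a(e)]$, where $a(e)^2=a_1^2e_1^2+a_2^2e_2^2$. Since $|v|=\frac14\int_{S^1}|v\cdot e|\,de$, inside the ellipse
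\[
(K_**\rho_0)(X)=\frac M8\int_{S^1}\frac{(X\cdot e)^2}{a(e)}\,de+\text{const}.
\]
The ratio of the two diagonal coefficients depends continuously on $a_1/a_2$ and tends to $0$ and $\infty$ at the two extremes. So we can make the right side equal to $\frac12X^{\mathsf T}\Lambda X$ plus a constant. Multiplying $a_1,a_2,M$ by a common factor preserves this, so the ellipse may be as large as we like.

\emph{A right inverse.} Let $K$ be smooth away from $0$ and homogeneous of degree $1$. A dyadic decomposition shows that a smooth truncation of $K$ has Fourier transform at most $C\|K\|_{C^4(S^1)}(1+|k|)^{-3}$. So convolution with $K$ maps functions in $H^6$ with a fixed compact support boundedly into $H^9(\mathbb D)$.

Let $\mathcal X$ be the space of $\psi\in H^6$ with integral zero and support in $|y|\le2L$, and let $T\psi=(K_**\psi)|_{\mathbb D}$. Given $g\in H^9(\mathbb D)$, extend it by a bounded linear extension operator with fixed compact support, and put $u=|\cdot|^{-1}*g\in H^{10}_{\rm loc}$. For large $|y|$ we have $|\nabla^ku|\le C_k\|g\|\,|y|^{-1-k}$. Since $|y|^{-1}$ has Fourier transform $2\pi/|k|$,
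\[
|\cdot|*\Delta^2u=|\cdot|^{-1}*\Delta u=-4\pi^2g .
\]
Take $\psi=-\Delta^2[\chi_0(\cdot/L)u]/(4\pi^2)\in\mathcal X$. Then $T\psi-g$ is the convolution of $|\cdot|$ with a function supported in $|y|\ge L$ and bounded by $C\|g\|\,|y|^{-5}$. Its $H^9(\mathbb D)$ norm is at most $CL^{-2}\|g\|$. For large $L$, a Neumann series therefore gives a bounded right inverse of $T$.

Return to the original variables. Choose $\mathbb D'$ containing $2\mathbb D$ and the supports of the functions in $\mathcal X$, then $\mathcal Q$ and $\chi$, and then a large enough ellipse $\mathcal E$.

\emph{The nonlinear equation.} Let $E_0$ be the constant value of $\frac12X^{\mathsf T}\Lambda X-K_**\rho_0$ on $\mathcal E$. Consider the map
\[
(\psi,Y_0)\longmapsto\bigl(E_\sigma(X,Y_0(X))-E_0,\ \nabla_YE_\sigma(X,Y_0(X))\bigr),
\]
where $\psi\in\mathcal X$, and the components of $Y_0$ and of the image lie in the Banach algebra $H^9(\mathbb D)$.

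Expand $K_\beta=\sum_k(\beta-\beta_*)^kK^{(k)}$. The kernels $K^{(k)}$ are homogeneous of degree $1$, and by Cauchy's estimates each of their smooth norms on $S^1$ grows at most geometrically in $k$. Also $\beta-\beta_*=O(\tau)$ in $H^9(\mathbb D)$, and $\sigma_{\rm far}$ is supported away from $\mathbb D$. So for small $\tau$ the map is continuously differentiable near zero. Both the map and its derivative depend continuously on $\tau$ and, in the weak topology, on $\sigma_{\rm far}$.

At $\tau=0$ and $\sigma_{\rm far}=(1-\chi)\rho_0\,dy$, the map is $(-T\psi+\frac12|Y_0|^2,\,Y_0)$. Restrict $\psi$ to the range of the right inverse. The implicit function theorem gives a zero $(\psi,Y_0)$ for nearby parameters, with norm as small as we wish. On the graph of $Y_0$ the function $E_\sigma$ is constant and $\nabla_YE_\sigma=0$, so its whole gradient vanishes. The embedding $H^6\subset C^4$ and the same expansion give the uniform bounds, and $\nabla_Y^2E_\sigma=I+O(\tau)$.
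\end{proof}

\section{Proof of the comparison lemma (Lemma~\ref{lem:compare})}\label{app:compare}

Write $\aav{\cdot}$ for the average over ordered pairs $(j,k)$. For a stable state $z$ and planar vectors $f_j,u_j$, define
\begin{align*}
H_z(f)&=\tfrac12\aav{P_{jk}(z_j\cdot z_k)|f_j-f_k|^2}=\av{c|f|^2}-\aav{P_{jk}(z_j\cdot z_k)\,f_j\cdot f_k},\\
M_z(u)&=\av{c|u|^2}-\aav{P_{jk}\,u_j\cdot u_k}.
\end{align*}
Stability gives $H_z\ge0$. The form $M_z$ is the usual dual matrix of the semidefinite relaxation of $V$. Its kernel contains $Lz$ for every real $2\times2$ matrix $L$.

Fix a nonsynchronous stable state $z^0$. Let $\zeta_j=i^{g_j}$ be its corners from Proposition~\ref{prop:local}, and let $x_g$ be the masses of its groups. The proposition gives
\begin{equation}
x_g\le0.2676,\quad0.4648\le x_g+x_{g+2}\le0.5352,\quad x_g+2x_{g+2}\ge0.662,\quad|\av\zeta|\le0.072.\label{eq:masses}
\end{equation}
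Every row of $P$ has average at least $0.6929$, of which at most $0.5352$ comes from one pair of opposite groups. Hence
\begin{equation}
\frac1n\sum_kP_{jk}\zeta_k\zeta_k^{\mathsf T}\succeq0.1577\,I.\label{eq:axes}
\end{equation}
Let $nE_j$ be the number of neighbors of $j$ in the group opposite to its own.

\subsection{Two soft directions}

As in Refs.~\onlinecite{OKexact,Huang}, we add a multiple of the balance equations to a Hessian test. Add the vanishing quantity $\aav{P_{jk}\sin(\theta_k-\theta_j)(\tan t_k-\tan t_j)}$ to $H_{z^0}(\zeta)$. With $s=t_k-t_j$, the coefficient of $P_{jk}$ becomes
\[
\begin{cases}
\cos t_j\cos t_k(\tan t_k-\tan t_j)^2,&g_k=g_j,\\
\pm\sin t_j\sin t_k(\tan t_k-\tan t_j),&g_k=g_j\pm1,\\
-2\cos s-\sin^2s/(\cos t_j\cos t_k),&g_k=g_j+2.
\end{cases}
\]
The last expression is at most $-2$, since $2\cos t_j\cos t_k\le1+\cos s$. Bounding $P_{jk}$ by $1$ in the other two cases gives
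\[
H_{z^0}(\zeta)+2\av E\le2\bigl(\max_gx_g+\av{|\sin t|}\bigr)\av{\sin t\tan t}.
\]
For $|t|\le\pi/4$ we have $\sin t\tan t\le2\sqrt2\sin^2t\cos^2t$ and $|\sin t|\le|e^{it}-1|\le1.531|\sin t\cos t|$. So $\|z^0-\zeta\|_2\le0.0155$, and the right side above is at most $1.64\times10^{-4}$.

For small $\eta$, it follows that every stable state $z$ with $\|z-z^0\|_2\le\eta$ satisfies, with the same $\zeta$,
\begin{equation}
\|z-\zeta\|_2\le0.016,\qquad H_z(\zeta)+2\av E\le1.7\times10^{-4}.\label{eq:soft}
\end{equation}
Let $z$ be any such state.

\subsection{Weak fields are rare}

Put $e=\frac1n\sum_kP_{jk}(z_j\cdot\zeta_k)^2$, which is at least $0.1577$ by Eq.~\eqref{eq:axes}. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_kP_{jk}(z_j\cdot z_k)(z_j\cdot\zeta_k)\ge e-0.016\sqrt e\ge0.15 .
\]
Let $a_j=\max\{0.15-c_j,0\}$ and $f_j=a_jz_j/c_j$. The bilinear form of $H_z$ on $(f,\zeta)$ is then at most $-\av{a^2/c}$, and $H_z(f)\le\av{a^2/c}$. So $H_z(\zeta+f)\ge0$ gives $\av{a^2/c}\le H_z(\zeta)$.

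Since $0.15\le c+a\le c+0.075+a^2/0.3$, we have $0.075/c\le1+a^2/(0.3c)$. Average this inequality, first as it stands and then after multiplying by $E_j\le0.27$. With Eq.~\eqref{eq:soft} we get
\begin{equation}
\av{1/c}\le14,\qquad\av{E/c}\le0.00204.\label{eq:weak}
\end{equation}
Taking $z=z^0$ shows that the first bound holds for every nonsynchronous stable state.

This also produces the families. For any two such states, $|z_j-z_j'|\le2|(Pz-Pz')_j|/c_j$. Separating the vertices with $c_j<b$ gives, for every $b>0$,
\[
\|z-z'\|_2^2\le56\,b+4b^{-2}\|Pz-Pz'\|_2^2 .
\]
As $P$ has Hilbert--Schmidt norm at most $1$, the states split into boundedly many families of $\|\cdot\|_2$-diameter at most $\eta$. From now on we work in one family and take $z^0$ to be one of its members.

\subsection{The other directions are stiff}

We claim that
\begin{equation}
M_z(u)\ge0.023\,\|u\|_1^2\qquad\text{if }\av u=0\text{ and }\av{u\zeta^{\mathsf T}}=0.\label{eq:gap}
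\end{equation}
Let $\Omega_{jk}$ be $1$ for vertices in opposite groups and $0$ otherwise, and put $N_{jk}=1-P_{jk}-\Omega_{jk}\in\{-1,0,1\}$. The second condition says that opposite groups have equal sums of $u$, so $\aav{\Omega_{jk}u_j\cdot u_k}\ge0$. With the first condition,
\[
M_z(u)\ge\av{c|u|^2}+\aav{N_{jk}\,u_j\cdot u_k}.
\]

For $j$ in group $g$, put $r_j=\frac1n\sum_k|N_{jk}|$. The degree bound gives $r_j\le0.3071-x_{g+2}+2E_j$. Also
\[
c_j\ge\zeta_j\cdot(P\zeta)_j-0.016\ge x_g-r_j-0.016 .
\]
By Eq.~\eqref{eq:masses}, it follows that $c_j+4E_j\ge r_j+0.0318$.

Use the weights $\omega_j=1+4E_j/c_j$, which satisfy $\av\omega\le1.0082$ by Eq.~\eqref{eq:weak}. Then
\[
c_j\omega_j-\frac1n\sum_k|N_{jk}|\omega_k\ge0.0318-0.0082=0.0236 .
\]
Since $2|u_j||u_k|\le|u_j|^2\omega_k/\omega_j+|u_k|^2\omega_j/\omega_k$, we get
\[
M_z(u)\ge0.0236\av{|u|^2/\omega}\ge0.0236\,\|u\|_1^2/\av\omega,
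\]
which proves Eq.~\eqref{eq:gap}.

\subsection{Comparing two states}

By Eqs.~\eqref{eq:masses} and \eqref{eq:soft}, the matrix $\av{z\zeta^{\mathsf T}}$ has singular values at least $0.44$. Define
\[
L_z=\av{z\zeta^{\mathsf T}}\av{z^0\zeta^{\mathsf T}}^{-1}=I+O(\eta).
\]
Take two members $z,z'$ of the family, named so that $V(z')\le V(z)$. Then $M_z(z')=2n^{-2}[V(z')-V(z)]\le0$. Put
\[
w=z'-L_{z'}L_z^{-1}z=L_{z'}(\hat z'-\hat z),
\]
so that $\av{w\zeta^{\mathsf T}}=0$ and $\av w=L_{z'}(X'-X)$.

For $Y\in\R^2$ let $f_j=Y\cdot i\zeta_j$ and $v_j=if_jz_j'$. Equations~\eqref{eq:masses}--\eqref{eq:soft} give
\[
|\av v|\ge0.44|Y|,\quad\|\av{v\zeta^{\mathsf T}}\|\le0.09|Y|,\quad|\av z|\le0.09,\quad|(Pv)_j|\ge0.14|Y|.
\]
Let $L'=\av{v\zeta^{\mathsf T}}\av{z\zeta^{\mathsf T}}^{-1}$, so that $\|L'\|\le0.21|Y|$. The linear map $Y\mapsto\av v-L'\av z$ has singular values at least $0.42$, so we can choose $Y$ to make its value $\av w$. Then $|Y|\asymp|X-X'|\le C$, and $u=w-v+L'z$ satisfies both conditions of Eq.~\eqref{eq:gap}.

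The vector $u$ differs from $z'-v$ by an element of the kernel of $M_z$. The bilinear form of $M_z$ on $(z',v)$ is $\av{(c-c')z'\cdot v}=0$. Therefore
\[
M_z(u)=M_z(z')+M_z(v)\le M_z(v)=H_z(f)+O(\eta)|Y|^2 .
\]
Positivity of $H_z$ gives $H_z(f)\le|Y|^2H_z(\zeta)$. So $M_z(u)\le1.8\times10^{-4}|Y|^2$ for small $\eta$, and Eq.~\eqref{eq:gap} yields $\|u\|_1\le0.09|Y|$.

Thus $\|w\|_1\le C|Y|$, which is the first inequality of Eq.~\eqref{eq:compare}. For the second, apply $P$ to $v=w-u+L'z$ at any vertex $j$:
\[
0.14|Y|\le|(Pw)_j|+\|u\|_1+c_j\|L'\|\le C(c_j+c_j')+0.09|Y| .
\]
Hence $|X-X'|\le C|Y|\le C(c_j+c_j')$, and the lemma is proved.\qed

\begin{thebibliography}{99}
\bibitem{WSG} D. A. Wiley, S. H. Strogatz and M. Girvan, Chaos \textbf{16}, 015103 (2006).
\bibitem{DCJ} R. Delabays, T. Coletta and P. Jacquod, ``Multistability of phase-locking in equal-frequency Kuramoto models on planar graphs,'' arXiv:1609.02359.
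\bibitem{Taylor} R. Taylor, J. Phys. A \textbf{45}, 055102 (2012).
\bibitem{CM} E. A. Canale and P. Monz\'on, Chaos \textbf{25}, 023106 (2015).
\bibitem{TSS} A. Townsend, M. Stillman and S. H. Strogatz, Chaos \textbf{30}, 083142 (2020).
\bibitem{Canale} E. A. Canale, ``From weighted to unweighted graphs in synchronizing graph theory,'' preprint (2022).
\bibitem{OK} K. P. O'Keeffe, ``Beyond 11/16: dense Kuramoto networks that resist synchrony,'' arXiv:2610.21271.
\bibitem{LXB} S. Ling, R. Xu and A. S. Bandeira, SIAM J. Optim. \textbf{29}, 1879 (2019).
\bibitem{KST} M. Kassabov, S. H. Strogatz and A. Townsend, Chaos \textbf{31}, 073135 (2021).
\bibitem{LZ} S. Lepsveridze and S. Zhang, ``Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing,'' arXiv:2608.20010.
\bibitem{OK717} K. P. O'Keeffe, ``Below 3/4: the critical connectivity of Kuramoto networks is at most 0.717,'' arXiv:2611.40684.
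\bibitem{OKexact} K. P. O'Keeffe, ``The critical connectivity of Kuramoto networks is 0.6929077\ldots,'' arXiv:2612.25900 (version dated 22 December 2026).
\bibitem{Huang} T.-C. Huang, ``A formally verified proof of the critical connectivity of Kuramoto networks,'' arXiv:2612.29420.
\bibitem{ACLPR} N. Arustamyan, C. Cox, E. Lundberg, S. Perry and Z. Rosen, ``On the number of equilibria balancing Newtonian point masses with a central force,'' arXiv:2106.11416.
\bibitem{DD} I. Daubechies and R. DeVore, Ann. of Math. \textbf{158}, 679 (2003).
\bibitem{Gonzalez} T. F. Gonzalez, Theor. Comput. Sci. \textbf{38}, 293 (1985).
\bibitem{CK} P. B. Callahan and S. R. Kosaraju, J. ACM \textbf{42}, 67 (1995).
\end{thebibliography}

\end{document}
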